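\documentclass[letterpaper,twocolumn,amsmath,amssymb,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{thmformal}{Theorem 1}
\newtheorem*{propformal}{Proposition 1}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ourtitle}{A Short Proof of the Quantum Neural Network Decoding Bound}

\begin{document}

\title{\ourtitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum memory built from a stabilizer Hamiltonian is always somewhat perturbed, and the perturbation biases the readout of the stored qubit. A theorem of Zhong, Shtanko and Movassagh states that a Quantum Neural Network (QNN) can read out a code of distance $d$, under a $k$-local perturbation of strength $\lambda$ and Pauli noise of weight $p$, with mean square error $O(\lambda^{4\lceil (d-2p)/k\rceil})$. We give a self-contained proof of about one page. We first count Pauli weights in the expansion of the ground-space projector. We then obtain the decoder in closed form from one singular value decomposition. The interference term, which the original proof cancels perturbatively, is exactly zero for this decoder. Our estimate makes explicit a nondegeneracy condition that the original proof uses but its statement omits, and we show with a surface code that the bound is false without it.
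\end{abstract}
\maketitle

Any quantum computer must store information in the presence of noise. A standard remedy is to keep the information in the ground space of a Hamiltonian whose terms are the parity checks of a stabilizer code \cite{gottesman,kitaev}. No device realizes such a Hamiltonian exactly. For topological codes the gap survives weak local perturbations \cite{bhm}, but the ground space moves, and it obeys the Knill--Laflamme (KL) conditions \cite{kl} only approximately. The recovery fidelity of approximate codes is well studied \cite{benyoreshkov,beny,zheng,eab}. In particular, the infidelity is quadratic in a small violation of the KL conditions \cite{beny,zheng}. This alone does not give a quadratic bound for readout, since a small logical rotation lowers the fidelity at second order but shifts expectation values at first order.

Parameterized circuits, or Quantum Neural Networks (QNNs), have been proposed as decoders that adapt to the code at hand \cite{cong,locher}. Zhong, Shtanko and Movassagh \cite{zsm} analyzed this proposal for perturbed stabilizer codes. Their main result, Theorem~3 of Ref.~\cite{zsm}, gives a QNN whose error is nearly the square of the error of syndrome decoding. Their proof, the only one we know, resums a Brillouin--Wigner series for two nearly degenerate eigenvectors and derives an approximate KL condition. It then diagonalizes the KL matrix, solves two families of linear conditions for corrections to a decoding basis, and orthonormalizes the result.

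In this work we replace these steps by two short lemmas built from classical tools. The first applies Kitaev's weight counting \cite{kitaev} to the resolvent expansion of the ground-space projector \cite{kato}, so individual eigenvectors and their small denominators never appear. The second uses Jordan's bases for a pair of subspaces \cite{jordan} and performs Helstrom's measurement \cite{helstrom} in each of the resulting planes. Bergou, Feldman and Hillery \cite{bfh} used the same bases for unambiguous discrimination of subspaces. Our observation is that this measurement, designed to tell two logical states apart, is just as accurate on all of their superpositions.

\medskip
\textbf{Problem setup.}
We use the model of Ref.~\cite{zsm}. Let $S_1,\dots,S_{n-1}$ be independent checks of an $[[n,1,d]]$ stabilizer code, and let
\begin{equation}\label{eq:H}
H=H_0+\lambda V,\qquad H_0=-\sum_{a=1}^{n-1}S_a ,
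\end{equation}
where $V$ is a Hermitian sum of terms acting on at most $k$ qubits each. Asymptotic statements refer to $\lambda\to0$ with the code and $V$ fixed. The two lowest eigenstates of $H$ span the code space $\mathcal C_\lambda$. The codewords $\ket{\Omega_0},\ket{\Omega_1}$ may be any orthonormal basis of $\mathcal C_\lambda$, and the qubit state $c=(\cos\theta,e^{i\phi}\sin\theta)^T$ is stored as
\begin{equation}
\ket{\Psi}=c_0\ket{\Omega_0}+c_1\ket{\Omega_1}.
\end{equation}
The noise applies at random one of the Pauli operators $P_1,\dots,P_D$, each of weight at most $p$.

For $Q\in\{X,Y,Z\}$, a decoder should return $\pm1$ with mean $f_Q=c^\dagger Qc$. If it measures the observable $W$, its bias and its generalization error are
\begin{equation}\label{eq:err}
\begin{split}
b_\alpha(\theta,\phi)&=\bra{\Psi}P_\alpha WP_\alpha\ket{\Psi}-f_Q(\theta,\phi),\\
\varepsilon_Q(W)&=\mathbb E_\alpha\int d\theta\, d\phi\,\mu(\theta,\phi)\,b_\alpha(\theta,\phi)^2,
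\end{split}
\end{equation}
where $\mu$ is the input distribution. A QNN applies an $n$-qubit unitary $U_Q$, with no ancillas and no limit on depth, and measures one output qubit. Its observable is
\begin{equation}
Q_{\rm QNN}=U_Q^\dagger Z_0U_Q .
\end{equation}
Throughout, we write
\begin{equation}
q=\lceil (d-2p)/k\rceil .
\end{equation}
We assume $2p<d$, since otherwise $q\le0$ and the bound below is trivial.

\medskip
\textbf{Decoding using two subspaces.}
For syndrome decoding of noisy inputs, Ref.~\cite{zsm} finds a generic error of order $\lambda^{2\lceil(d+1-2p)/k\rceil}$. We quote this only for comparison with the QNN bound, which is the result we reprove.

\begin{thm}[QNN decoding, informal]\label{thm:main}
For every stabilizer code there is a QNN with $\varepsilon_Q(Q_{\rm QNN})=O(\lambda^{4q}/\gamma^2)$, where $\gamma$ is the smallest eigenvalue of the Gram matrix of the states $P_\alpha\ket{\Omega_i}$. If the errors have distinct syndromes, then $\gamma\to1$ and
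\[
\varepsilon_Q(Q_{\rm QNN})=O(\lambda^{4\lceil(d-2p)/k\rceil}).
\]
\end{thm}

Section~\ref{sec:thm} of the Supplementary Information (SI) gives the formal statement and proof. The idea is as follows. Let $\ket{\Omega_\pm}$ encode the two eigenstates of $Q$, and let $\Pi_\pm$ project onto the span $\mathcal H_\pm$ of the corrupted states $P_\alpha\ket{\Omega_\pm}$. Any unit vectors $u_\pm\in\mathcal H_\pm$ satisfy
\begin{equation}\label{eq:idea}
\begin{split}
\bra{u_+}(\Pi_+-\Pi_-)\ket{u_-}&=\langle u_+|u_-\rangle-\langle u_+|u_-\rangle=0,\\
\bra{u_\pm}(\Pi_+-\Pi_-)\ket{u_\pm}&=\pm\bigl(1-\|\Pi_\mp u_\pm\|^2\bigr).
\end{split}
\end{equation}
Thus $\Pi_+-\Pi_-$ has no interference term, and its bias is the \emph{square} of an overlap between the subspaces. For distinct syndromes this overlap is $O(\lambda^q)$, because two errors need the help of $q$ factors of $V$ to form a logical operator. The bias is then $O(\lambda^{2q})$, and its square is $O(\lambda^{4q})$. Our QNN measures the sign of $\Pi_+-\Pi_-$, which also has no interference term and whose bias obeys the same bound.

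\medskip
\textbf{Limitations from degeneracy.}
Theorem~3 of Ref.~\cite{zsm} is stated with no condition on the syndromes. Its proof, however, inverts the KL matrix and treats the inverse as bounded. This amounts to the condition in Theorem~\ref{thm:main} (see Remark~\ref{rem:hyp} in the SI). No proof can remove it.

\begin{prop}[informal]\label{prop:deg}
Consider the rotated surface code with $d=7$, single-qubit noise, and a generic spatially local perturbation with $k=4$. For at least two of the three bases $Q$, every decoder has error at least of order $\lambda^4$, although $4q=8$.
\end{prop}

The formal statement is proved in SI Section~\ref{sec:prop}. The mechanism is that two errors which differ by a check dephase that check. In the perturbed code the check is violated with probability of order $\lambda^2$, and this probability depends on the logical state. The noise therefore damages the stored qubit at order $\lambda^2$. Small KL eigenvalues enter the fidelity formula of Ref.~\cite{zheng} in a similar way.

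\medskip
\textbf{Discussion.}
The QNN bound rests on two facts: the corrupted codewords span nearly orthogonal subspaces, and the symmetric measurement between these subspaces has no interference term. The resulting decoder is explicit. It does not depend on the input distribution or on the error probabilities, and its guarantee holds for each input and each error separately.

As in Ref.~\cite{zsm}, the constants depend on the size of the code, and the theorem says nothing about circuit depth or training. We also do not determine the optimal exponent for general degenerate codes. It would be useful to know this exponent for the surface code in a generic single-qubit field.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\large\textbf{Supplementary Information for\\ ``\ourtitle''}}
\end{center}

Section~\ref{sec:lem} proves the two lemmas, and Section~\ref{sec:thm} deduces Theorem~\ref{thm:main} from them. These two sections form the whole proof and use no result of Ref.~\cite{zsm}. Section~\ref{sec:prop} proves Proposition~\ref{prop:deg}, which is not needed for the theorem.

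\section{Perturbed codes and pairs of subspaces}
\label{sec:lem}

Let $\Pi_\lambda$ be the orthogonal projector onto $\mathcal C_\lambda$, so that $\Pi_0$ projects onto the stabilizer code. By the definition of distance,
\begin{equation}\label{eq:dist}
\Pi_0K\Pi_0\in\mathbb C\,\Pi_0\qquad\text{for every Pauli operator $K$ of weight less than $d$.}
\end{equation}
The first lemma says that a pair of errors can hardly connect orthogonal states of the perturbed code. It is the part of Lemma~2 of Ref.~\cite{zsm} that we need, with a different proof.

\begin{lem}\label{lem:overlap}
Let $E$ be a Pauli operator of weight at most $2p<d$. Then $\bra{\Omega_+}E\ket{\Omega_-}=O(\lambda^q)$, uniformly over orthonormal pairs $\ket{\Omega_+},\ket{\Omega_-}\in\mathcal C_\lambda$.
\end{lem}

The second lemma supplies the decoder. It is exact and involves no small parameter.

\begin{lem}\label{lem:two}
Let $\mathcal H_+$ and $\mathcal H_-$ be subspaces of the $n$-qubit space, both of dimension $D\le2^{n-1}$, with orthogonal projectors $\Pi_\pm$. There is a unitary $U$ such that $W=U^\dagger Z_0U$ satisfies, for all unit vectors $u_\pm\in\mathcal H_\pm$,
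\begin{equation}
\bra{u_+}W\ket{u_-}=0,\qquad \bigl|\bra{u_\pm}W\ket{u_\pm}\mp1\bigr|\le\|\Pi_\mp u_\pm\|^2 .
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $z$ run over the circle of radius $1$ around the ground energy of $H_0$, and put $R=(z-H_0)^{-1}$. The gap of $H_0$ is $2$. Hence $\|R\|\le1$, and for $|\lambda|\,\|V\|<1$ the circle encloses exactly the two lowest eigenvalues of $H$. Cauchy's formula and the geometric series give
\begin{equation}\label{eq:series}
\Pi_\lambda=\oint\frac{dz}{2\pi i}\,(z-H)^{-1}=\sum_{m\ge0}\lambda^m\oint\frac{dz}{2\pi i}\,R(VR)^m .
\end{equation}
Expand $V$ in Pauli operators of weight at most $k$. Expand $R$, which is a polynomial in $H_0$, in products of checks. Pauli operators commute up to sign, so in $\Pi_0\Pi_\lambda E\Pi_\lambda\Pi_0$ every check can be moved to the right and absorbed by $\Pi_0$. The coefficient of $\lambda^m$ is then a linear combination of terms $\Pi_0K\Pi_0$, with $K$ a Pauli operator of weight at most $2p+mk$. For $m<q$ this weight is less than $d$, so Eq.~\eqref{eq:dist} gives
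\begin{equation}\label{eq:scalar}
\Pi_0\Pi_\lambda E\Pi_\lambda\Pi_0=s_E(\lambda)\,\Pi_0+O(\lambda^q),
\end{equation}
where $s_E$ is a scalar polynomial and $s_I(0)=1$.

For small $\lambda$, Eq.~\eqref{eq:series} gives $\|\Pi_\lambda x\|\ge\|x\|/2$ for all $x\in\mathcal C_0$. Both code spaces have dimension two, so $\ket{\Omega_\pm}=\Pi_\lambda\ket{x_\pm}$ for some $x_\pm\in\mathcal C_0$ of norm at most $2$. By Eq.~\eqref{eq:scalar},
\begin{equation}
\bra{\Omega_+}E\ket{\Omega_-}=s_E(\lambda)\,\langle x_+|x_-\rangle+O(\lambda^q).
\end{equation}
For $E=I$ the left side vanishes, so $\langle x_+|x_-\rangle=O(\lambda^q)$. Substituting this back proves the claim for every $E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The singular value decomposition of the contraction $\Pi_+\colon\mathcal H_-\to\mathcal H_+$ gives orthonormal bases $\{a_j^\pm\}_{j=1}^D$ of $\mathcal H_\pm$ with $\langle a_i^+|a_j^-\rangle=\delta_{ij}\sin2t_j$, where $0\le t_j\le\pi/4$. Choose $D$ orthonormal states $\ket{e_j}$ of the $n-1$ qubits other than the output qubit, and set
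\begin{equation}\label{eq:U}
U\ket{a_j^+}=\bigl(\cos t_j\ket0+\sin t_j\ket1\bigr)\ket{e_j},\qquad
U\ket{a_j^-}=\bigl(\sin t_j\ket0+\cos t_j\ket1\bigr)\ket{e_j}.
\end{equation}
This assignment preserves all inner products, so it extends to a unitary. From Eq.~\eqref{eq:U},
\begin{equation}
\bra{a_i^+}W\ket{a_j^-}=0,\qquad \bra{a_i^\pm}W\ket{a_j^\pm}=\pm\delta_{ij}\cos2t_j .
\end{equation}
The first claim follows by linearity. For the second, write $u_\pm=\sum_jy_ja_j^\pm$ and use $\cos2t_j\ge\cos^22t_j$:
\[
\bigl|\bra{u_\pm}W\ket{u_\pm}\mp1\bigr|=\sum_j|y_j|^2(1-\cos2t_j)\le\sum_j|y_j|^2\sin^22t_j=\|\Pi_\mp u_\pm\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}
\label{sec:thm}

Let $G$ be the $2D\times2D$ Gram matrix with entries $\bra{\Omega_i}P_\alpha P_\beta\ket{\Omega_j}$, and let $\gamma\ge0$ be its smallest eigenvalue. A change of codewords conjugates $G$ by a unitary and leaves $\gamma$ unchanged.

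\begin{thmformal}[formal]
Let $H$ be as in Eq.~\eqref{eq:H}, for any $[[n,1,d]]$ stabilizer code and any $k$-local $V$. Let $P_1,\dots,P_D$ be Pauli operators of weight at most $p$, where $2p<d$. There are constants $C,\lambda_0>0$, depending only on $H_0$, $V$ and $p$, with the following property. For $|\lambda|<\lambda_0$, any codewords and each $Q\in\{X,Y,Z\}$, there is a unitary $U_Q$ such that the bias of $Q_{\rm QNN}=U_Q^\dagger Z_0U_Q$ obeys
\begin{equation}\label{eq:main}
\gamma\,|b_\alpha(\theta,\phi)|\le C\lambda^{2q}\qquad\text{for all }\alpha,\theta,\phi .
\end{equation}
If the $P_\alpha$ have distinct syndromes, then $\gamma=1-O(\lambda)$, and hence $\varepsilon_Q(Q_{\rm QNN})=O(\lambda^{4\lceil(d-2p)/k\rceil})$ for all distributions of inputs and errors.
\end{thmformal}

\begin{proof}
If $\gamma=0$, then Eq.~\eqref{eq:main} is trivial. Otherwise the $2D$ states $P_\alpha\ket{\Omega_i}$ are linearly independent, so $D\le2^{n-1}$. Let $\ket{\Omega_\pm}$ encode the eigenstates of $Q$ with eigenvalues $\pm1$. Take $U_Q$ from Lemma~\ref{lem:two}, applied to the $D$-dimensional spaces $\mathcal H_\pm=\operatorname{span}_\alpha\{P_\alpha\ket{\Omega_\pm}\}$.

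Write $\ket\Psi=c_+\ket{\Omega_+}+c_-\ket{\Omega_-}$, so that $f_Q=|c_+|^2-|c_-|^2$, and put $\ket{u_\pm}=P_\alpha\ket{\Omega_\pm}$. By Lemma~\ref{lem:two} the cross terms vanish, and
\begin{equation}\label{eq:bias}
|b_\alpha|=\Bigl|\sum_\pm|c_\pm|^2\bigl(\bra{u_\pm}Q_{\rm QNN}\ket{u_\pm}\mp1\bigr)\Bigr|\le\max_\pm\|\Pi_\mp u_\pm\|^2 .
\end{equation}
The operator $\sum_\beta P_\beta\ket{\Omega_\mp}\bra{\Omega_\mp}P_\beta$ has range $\mathcal H_\mp$. Its nonzero eigenvalues are those of the Gram matrix of the states $P_\beta\ket{\Omega_\mp}$, which is a diagonal block of $G$ in the basis $\ket{\Omega_\pm}$. This operator is therefore at least $\gamma\Pi_\mp$, and Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:frame}
\gamma\,\|\Pi_\mp u_\pm\|^2\le\sum_\beta\bigl|\bra{\Omega_\mp}P_\beta P_\alpha\ket{\Omega_\pm}\bigr|^2=O(\lambda^{2q}).
\end{equation}
Equations~\eqref{eq:bias} and \eqref{eq:frame} prove Eq.~\eqref{eq:main}.

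If the syndromes are distinct and $\alpha\ne\beta$, then $P_\alpha P_\beta$ anticommutes with some check, so $\Pi_0P_\alpha P_\beta\Pi_0=0$. Since $\Pi_\lambda=\Pi_0+O(\lambda)$, we get $G=I+O(\lambda)$. Squaring and averaging Eq.~\eqref{eq:main} now gives the bound on $\varepsilon_Q$.
\end{proof}

\begin{rem}\label{rem:hyp}
The theorem covers every case that the original argument covers. That argument (SI Section~IV of Ref.~\cite{zsm}) takes $D$ independent errors, writes $G=\epsilon\otimes I+O(\lambda^q)$, and assumes that the eigenvalues $e_\alpha$ of $\epsilon$ are positive. It then absorbs $1/e_\alpha$ and $\epsilon^{-1}$ into the constants of its remainders, which requires $\gamma$ to stay bounded away from zero. This happens exactly when the syndromes are distinct. Indeed, if two errors share a syndrome, their product is a stabilizer up to a phase, because $2p<d$. Then $G$ is singular at $\lambda=0$, and $\gamma=O(\lambda)$.

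Dependent errors may be left off our list as well. If a Pauli operator $P$ of weight at most $p$ acts on $\mathcal C_\lambda$ as a linear combination of the listed errors, then $P\ket{\Omega_\pm}\in\mathcal H_\pm$, and the proof of Eq.~\eqref{eq:main} applies to $P$ unchanged.
\end{rem}

\section{Proof of Proposition 1}
\label{sec:prop}

We use the rotated $[[49,1,7]]$ surface code with its standard $48$ checks \cite{bombin,tomita}. Choose a side of the $7\times7$ array that carries two-qubit $Z$ checks, and number its qubits $1,\dots,7$. Exactly six $Z$ checks meet this side. The $j$th meets it in the pair $\{j,j+1\}$, and their weights alternate between two and four. We orient the numbering so that $S=Z_3Z_4$ is a check. The operator $L=X_1\cdots X_7$ is a logical Pauli operator.

Let $\mathcal V$ be the real span of the Pauli operators supported on connected sets of at most four qubits. With $d=7$, $k=4$ and $p=1$ we have $q=2$, so the unrestricted bound would read $\varepsilon_Q=O(\lambda^8)$ for all three $Q$.

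\begin{propformal}[formal]
For this code, let $\mu$ be uniform, and fix any distribution of Pauli errors of weight at most one that gives positive probability to $Z_3$ and $Z_4$. For almost every $V\in\mathcal V$ there is $\kappa>0$ with the following property. For all small $\lambda$ and any codewords, at least two of the bases $Q\in\{X,Y,Z\}$ satisfy $\varepsilon_Q(W)\ge\kappa\lambda^4$ for every Hermitian $W$ with $\|W\|\le1$.
\end{propformal}

\begin{proof}
Put $B=Z_3-Z_4$, so that $B^2=2(I-S)$ and $B\Pi_0=0$. By Eq.~\eqref{eq:series},
\begin{equation}\label{eq:B}
B\Pi_\lambda=\lambda A+O(\lambda^2),
\end{equation}
with $A$ linear in $V$. Let $\Delta$ be the difference between the two eigenvalues of $M=\Pi_\lambda B^2\Pi_\lambda$ on $\mathcal C_\lambda$. Since $M=\lambda^2A^\dagger A+O(\lambda^3)$,
\begin{equation}
\Delta^2=2\Tr(M^2)-(\Tr M)^2=g(V)\lambda^4+O(\lambda^5)
\end{equation}
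for a polynomial $g\ge0$ on $\mathcal V$.

To see that $g$ is not identically zero, let $K=X_1X_2X_3$ and take
\begin{equation}
V_*=X_1X_2X_3+2X_4X_5X_6X_7=K(I+2L).
\end{equation}
The operator $K$ anticommutes with $S$, and it commutes with $L$ and with the other $47$ checks. On the two-dimensional space where those checks equal $1$ and $L=\ell\in\{\pm1\}$, the Hamiltonian is $-47-S+\lambda(1+2\ell)K$. Its lower eigenstate has
\begin{equation}\label{eq:Sexp}
\langle S\rangle_\ell=\bigl[1+\lambda^2(1+2\ell)^2\bigr]^{-1/2}.
\end{equation}
For small $\lambda$ these two states span $\mathcal C_\lambda$. They diagonalize $M$, because $S$ commutes with $L$. The eigenvalues of $M$ are thus $9\lambda^2$ and $\lambda^2$, up to $O(\lambda^4)$, and $g(V_*)=64$. It follows that $g(V)>0$ for almost every $V$. Fix such a $V$.

In the codeword basis write $M=m_0I+\sum_Qm_QQ$, where $\sum_Qm_Q^2=\Delta^2/4$. At least two of the bases have $m_Q^2\le\Delta^2/8$. For either of them, the encoded eigenstates $\ket{\Omega_\pm}$ of $Q$ satisfy
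\begin{equation}\label{eq:large}
\bigl|\bra{\Omega_+}B^2\ket{\Omega_-}\bigr|^2=\Delta^2/4-m_Q^2\ge\Delta^2/8 .
\end{equation}

Now let $\delta$ be the largest absolute bias of $W$ over all inputs and the two errors $P\in\{Z_3,Z_4\}$. The operators $F_\pm=(I\pm W)/2$ lie between $0$ and $I$, so
\begin{equation}\label{eq:F}
\|F_\mp P\ket{\Omega_\pm}\|^2\le\bra{\Omega_\pm}PF_\mp P\ket{\Omega_\pm}\le\delta/2 .
\end{equation}
By the triangle inequality, $\|F_\mp B\ket{\Omega_\pm}\|\le\sqrt{2\delta}$. Inserting $F_-+F_+=I$ between the two factors of $B$ and using Eq.~\eqref{eq:B}, we find
\begin{equation}\label{eq:small}
\bigl|\bra{\Omega_+}B^2\ket{\Omega_-}\bigr|\le\sqrt{2\delta}\,\bigl(\|B\ket{\Omega_-}\|+\|B\ket{\Omega_+}\|\bigr)=O(|\lambda|\sqrt\delta).
\end{equation}
Equations~\eqref{eq:large} and \eqref{eq:small} show that $\delta$ is at least a positive constant times $\lambda^2$.

Finally, the bias for a fixed error is a linear combination of the functions $1,f_X,f_Y,f_Z$. On their four-dimensional span the supremum norm and the $L^2(\mu)$ norm are equivalent. Hence $\varepsilon_Q(W)$ is at least a positive constant times $\delta^2$, which proves the claim.
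\end{proof}

\begin{rem}
The power of $\gamma$ in Theorem~\ref{thm:main} is sharp, and $\gamma>0$ alone does not give the exponent $4q$. Take $V=V_*$ and only the errors $Z_3$ and $Z_4$. The eigenvalues of $G$ are $1\pm\langle S\rangle_\ell$, so $\gamma=\lambda^2/2+O(\lambda^4)$ by Eq.~\eqref{eq:Sexp}. The upper bound $O(\lambda^8/\gamma^2)=O(\lambda^4)$ then matches Proposition~\ref{prop:deg}.
\end{rem}

\end{document}
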